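# FINITE LENGTH OF THE LOGARITHMIC QUADRATIC METHOD FOR PSEUDOMONOTONE EQUILIBRIUM PROBLEMS UNDER A THREE-POINT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable pseudomonotone equilibrium problems in $\mathbb R^n$ whose bifunction is convex in its second argument and satisfies a three-point condition. The condition holds if there are no preference cycles of length three, and it holds for all angle-bounded monotone mappings. Under the usual Lipschitz type and step size assumptions, we prove that the path of the logarithmic quadratic extragradient method has length at most a constant times the initial distance to the solution set. The constant, which is not explicit, depends only on $n$, the three-point constant and the step size margin. Hence a tolerance $\tau$ is reached in $O(\tau^{-1})$ iterations instead of $O(\tau^{-2})$. For complementarity problems with a continuous mapping, a line search gives the length bound without the Lipschitz condition. These results follow from a general estimate that extends the theorem of Manselli and Pucci on steepest descent curves to problems without a potential. If the three-point condition is dropped, the length can be infinite already in the plane.

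## 1. Introduction

Let $C\subseteq\mathbb R^n$ be nonempty and convex. Let $f:C\times C\to\mathbb R$ vanish on the diagonal and be convex in its second argument. We are concerned with the equilibrium problem

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0\quad \forall y\in C, \tag{EP}$$

whose solution set is denoted by $S$.

For $C=\mathbb R^n_+$, Anh [1] combined the extragradient scheme of [22] with a variant of the logarithmic quadratic distance of [3]; see also [19]. He proved convergence for pseudomonotone bifunctions of Lipschitz type. The method is called linearly convergent in [1], but no rate is derived there. The proof gives square summability of the steps, so the stopping test is met with tolerance $\tau$ after $O(\tau^{-2})$ iterations. This order is sharp even for monotone problems (cf. [13]), because the iterates may rotate around a solution. We show in Section 6 that the path can have infinite length, so that convergence is not linear in general.

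Finite length is known to follow from an error bound [23] or from the existence of an interior point of $S$ [4]. For descent methods it follows from the Kurdyka–Łojasiewicz inequality [2], which may fail even for smooth convex functions [6].

The closest earlier result needs no such regularity. Manselli and Pucci [17] proved that a steepest descent curve of a quasiconvex function in $\mathbb R^n$ has length at most a dimensional constant times its diameter. Their theorem has been extended to self-contracted curves and proximal sequences [9], to other norms [21], to certain relaxations of self-contractedness [10], and to further minimization methods [5, 14]. In these applications the trajectory descends through nested convex sets. An equilibrium problem has no sublevel sets, and its trajectories need not be self-contracted.

In this paper we show that a condition on triples of points can replace the potential. Read $f(x,y)\ge0$ as "$x$ is at least as good as $y$". Pseudomonotonicity forbids preference cycles of length two. We forbid cycles of length three, or impose only the weaker condition (2.3) below, while longer cycles remain allowed. Then every sequence satisfying the standard extragradient inequality has length at most a constant times its diameter (Theorem 3.5). To our knowledge this is new even for proximal sequences of 3-cyclically monotone mappings.

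The proof has two parts. An induction on the dimension shows that a failure of the estimate produces a limit curve that keeps moving forever in a bounded set. We exclude such a curve by placing markers of very different weights on it and moving them backwards. Pseudomonotonicity keeps their variance from decreasing, and the three-point condition forces it above its maximum. The argument uses compactness and gives no explicit constant.

Section 2 contains definitions and examples, and Section 3 proves the length estimate. Section 4 applies it to the first algorithm of [1]. Section 5 removes the Lipschitz condition for complementarity problems. The last section gives an application and examples of sharpness.

## 2. Preliminaries

The norm $\|\cdot\|$ is Euclidean. Throughout, $f(x,x)=0$ and $f(x,\cdot)$ is convex for each $x\in C$.

**Definition 2.1.** Let $a\ge0$. The bifunction $f$ is said to

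(i) be *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;

(ii) be of *Lipschitz type* [18] with constants $\bar c_1,\bar c_2>0$ if
$$f(x,z)-f(x,y)-f(y,z)\le \bar c_1\|x-y\|^2+\bar c_2\|y-z\|^2; \tag{2.1}$$

(iii) be *angle-bounded* with constant $a$ if $f(x,y)+f(y,x)\le0$ and
$$f(x,y)+f(y,z)+f(z,x)\le -a\,[f(x,y)+f(y,x)]; \tag{2.2}$$

(iv) satisfy *condition $(P_a)$* if it is pseudomonotone and
$$f(x,y)\ge0,\quad f(y,z)+a f(y,x)\ge0\quad\Longrightarrow\quad f(z,x)\le0. \tag{2.3}$$

In each case $x,y,z$ range over $C$.

Condition $(P_0)$ is cyclic pseudomonotonicity (cf. [11]) required only for cycles of length at most three. For $f(x,y)=\langle\varphi(x),y-x\rangle$, property (iii) is the angle-boundedness of Brézis and Browder [7]. Its case $a=0$ is 3-cyclic monotonicity.

**Lemma 2.2.** (i) *An angle-bounded bifunction with constant $a$ satisfies $(P_a)$.*

(ii) *Condition $(P_a)$ implies $(P_{a'})$ for $a'\ge a$.*

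(iii) *If $f$ satisfies $(P_a)$ and $\rho:C\to(0,\infty)$ is arbitrary, then $\rho(x)f(x,y)$ satisfies $(P_a)$.*

*Proof.* For (i), write (2.2) as $f(z,x)\le-(1+a)f(x,y)-[f(y,z)+af(y,x)]$. For (ii), note that $f(y,x)\le0$ in (2.3). Part (iii) is immediate. ∎

We record two classes of examples.

**1. Optimization problems.** If $g$ is convex, then $g(y)-g(x)$ is angle-bounded with $a=0$. So is $\langle\nabla g(x),y-x\rangle$ when $g$ is differentiable. If $g$ is differentiable and only pseudoconvex, the latter bifunction still satisfies $(P_0)$. Indeed, the premises of (2.3) give $g(x)\le g(y)\le g(z)$, and hence $\langle\nabla g(z),x-z\rangle\le0$.

**2. Nonsymmetric variational inequalities.** Let $M$ be a positive semidefinite matrix, not necessarily symmetric, with $\ker(M+M^T)\subseteq\ker M$. Put $|x|_M=\langle Mx,x\rangle^{1/2}$. There is $\chi$ with $\langle Mz,x\rangle\le\chi|z|_M|x|_M$ for all $x,z$. For $f(x,y)=\langle Mx+q,y-x\rangle$, the left side of (2.2) equals
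$$\langle M(z-y),x-y\rangle-|z-y|_M^2-|x-y|_M^2\le(\chi^2/4-1)|x-y|_M^2 .$$
Thus $f$ is angle-bounded with $a=\max\{0,\chi^2/4-1\}$. It remains so after adding either of the angle-bounded bifunctions of the first example.

We shall use two classical theorems.

**Lemma 2.3.** (i) (Knaster–Kuratowski–Mazurkiewicz [16]) *Let $F_1,\dots,F_m\subseteq\mathbb R^n$ be closed. Suppose that $\operatorname{conv}\{y^i:i\in J\}\subseteq\bigcup_{i\in J}F_i$ for every nonempty $J\subseteq\{1,\dots,m\}$. Then the $F_i$ have a common point in $\operatorname{conv}\{y^1,\dots,y^m\}$.*

(ii) (Birkhoff; see [12]) *A continuous self-map $\Phi$ of a nonempty compact metric space has a point $\gamma$ such that $\Phi^{j_l}(\gamma)\to\gamma$ for some $j_l\to\infty$.*

For $\mu>0$, $x>0$ and $u\in\mathbb R^n_+$, the distance used in [1] is
$$d(u,x)=\tfrac12\|u-x\|^2+\mu\sum_{i=1}^n x_i\Big(u_i\log\frac{u_i}{x_i}-u_i+x_i\Big),$$
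where we put $0\log0=0$. For $u>0$,
$$\nabla_1d(u,x)=(1+\mu)(u-x)-\mu\, r(u,x),\qquad r_i(u,x)=u_i-x_i-x_i\log\frac{u_i}{x_i}. \tag{2.4}$$
The inequalities $1-1/t\le\log t\le t-1$ give
$$0\le r_i(u,x)\le (u_i-x_i)^2/u_i. \tag{2.5}$$

Let $G:\mathbb R^n_+\to\mathbb R$ be convex and lower semicontinuous, and let $c>0$. Then $cG+d(\cdot,x)$ has a unique minimizer $u$ on $\mathbb R^n_+$. It is positive, because $t\log t$ has slope $-\infty$ at $0$, and
$$c\,[G(u)-G(w)]\le\langle\nabla_1d(u,x),w-u\rangle\quad\forall w\in\mathbb R^n_+. \tag{2.6}$$

## 3. A length estimate without a potential

In this section $n$, $a\ge0$ and $\alpha\in(0,1]$ are fixed. For points $x^0,\dots,x^N\in\mathbb R^n$ we write $u^k=x^{k+1}-x^k$, $h_k=\|u^k\|$ and
$$\delta_k(w)=\|x^{k+1}-w\|^2-\|x^k-w\|^2=2\langle u^k,x^k-w\rangle+h_k^2 .$$

**Definition 3.1.** The sequence $x^0,\dots,x^N$ is a *chain* if there are a convex set $C$, a bifunction $f$ on $C$ satisfying $(P_a)$, points $y^k\in C$ and numbers $\lambda_k>0$ such that, for $0\le k<N$,
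$$\delta_k(w)+\alpha\big(\|x^k-y^k\|^2+\|x^{k+1}-y^k\|^2\big)\le\lambda_kf(y^k,w)\quad\forall w\in C. \tag{3.1}$$

Inequalities of this kind are standard for extragradient and hybrid proximal methods [20, 22]. We use (3.1) at points $w$ that need not be solutions.

Consecutive points of a chain form a chain, and translates and positive multiples of chains are chains. Steps of length zero can be deleted, so we may assume $h_k>0$. Put $R=1+2/\alpha$.

**Lemma 3.2.** *Let $x^0,\dots,x^N$ be a chain of diameter $\Delta$.*

(i) *We have $\|x^{k+1}-y^k\|\le\|x^k-y^k\|\le 2h_k/\alpha$ and $h_k\le2\|x^k-y^k\|$.*

(ii) *There is a point $z$ with $\|x^0-z\|\le R\Delta$ and $\delta_k(z)\le-\alpha h_k^2/2$ for all $k$.*

*Proof.* Taking $w=y^k$ in (3.1) gives $\|x^{k+1}-y^k\|\le(1-\alpha/2)\|x^k-y^k\|$. Part (i) follows by the triangle inequality.

Let $F_k=\{w:\delta_k(w)\le-\alpha h_k^2/2\}$, and let $w\in\operatorname{conv}\{y^k:k\in J\}$. Since $f(w,\cdot)$ is convex and vanishes at $w$, we have $f(w,y^k)\ge0$ for some $k\in J$. Then $f(y^k,w)\le0$, and (3.1) gives $w\in F_k$. Lemma 2.3(i) yields a point $z\in\bigcap F_k$ in the convex hull of the $y^k$. By (i), $\|x^0-y^k\|\le R\Delta$ for every $k$. ∎

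Given positive weights $\sigma_1,\dots,\sigma_m$ with sum $1$ and points $\mathbf b=(b_1,\dots,b_m)$, put $\bar b=\sum\sigma_ib_i$ and
$$W(\mathbf b)=\sum_i\sigma_i\|b_i-\bar b\|^2=\sum_{i<j}\sigma_i\sigma_j\|b_i-b_j\|^2 .$$
Replacing $b_i$ by a point $b$ changes $W$ by
$$\sigma_i\big(\|b-\bar b\|^2-\|b_i-\bar b\|^2\big)-\sigma_i^2\|b-b_i\|^2. \tag{3.2}$$

The next lemma chooses the weights so that, when $W$ is nearly maximal, the last point is essentially the only farthest point from $\bar b$.

**Lemma 3.3.** *Let $\Gamma\subset\mathbb R^n$ be compact with diameter $1$, and let $\xi>0$. There are $m\ge3$, weights $\sigma_1,\dots,\sigma_m$ and $\kappa\in(0,1)$ with the following property. Let $W^*$ be the maximum of $W$ on $\Gamma^m$. If $\mathbf b\in\Gamma^m$ and $W(\mathbf b)\ge W^*-\kappa$, then*

(i) *$\|b_1-b_j\|>3/4$ for all $j\ge2$;*

(ii) *$\|b_m-\bar b\|^2\ge\|b-\bar b\|^2+\kappa$ for every $b\in\Gamma$ with $\|b-b_m\|\ge\xi$.*

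*Proof.* Choose $m\ge3$ so large that any $m$ points of $\Gamma$ include two at distance less than $\xi/2$. Put $X_0=\Gamma^m$ and, for $1\le i<m$,
$$\ell_i=\max\{\|b_i-b_j\|:\mathbf b\in X_{i-1},\ j>i\},$$
$$X_i=\{\mathbf b\in X_{i-1}:\|b_i-b_j\|=\ell_i\ \ \forall j>i\}.$$
The conditions defining $X_{i-1}$ restrict each of $b_i,\dots,b_m$ separately and in the same way. Hence the compact set $X_i$ is nonempty, since $b_{i+1},\dots,b_m$ may all be taken equal to a point that realizes $\ell_i$. For the same reason $1=\ell_1\ge\ell_2\ge\dots\ge\ell_{m-1}$. By the choice of $m$, $\ell_{m-1}<\xi/2$. So $X_{m-1}$ lies in the relatively open set
$$\Omega=\{\mathbf b\in\Gamma^m:\ \|b_1-b_j\|>3/4\ \ \forall j\ge2,\quad \|b_{m-1}-b_m\|<\xi/2\}.$$

We choose unnormalized weights in reverse order, starting with $\sigma_m=1$. Let
$$W_i(\mathbf b)=\sum_{i\le l<j\le m}\sigma_l\sigma_j\|b_l-b_j\|^2,\qquad Y_i=\Big\{\mathbf b\in X_{i-1}:W_i(\mathbf b)\ge\max_{X_{i-1}}W_i-2\Big\}.$$
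Then $Y_m=X_{m-1}\subseteq\Omega$. Suppose that $\sigma_{i+1},\dots,\sigma_m$ have been fixed with $Y_{i+1}\subseteq\Omega$.

We have $W_i=\sigma_iG_i+W_{i+1}$, where $G_i=\sum_{j>i}\sigma_j\|b_i-b_j\|^2$. On $X_{i-1}$, the function $G_i$ attains its maximum $G_i^*$ exactly on $X_i$. Hence every $\mathbf b\in Y_i$ satisfies
$$0\le\sigma_i\,(G_i^*-G_i(\mathbf b))\le W_{i+1}(\mathbf b)-\max_{X_i}W_{i+1}+2 .$$
As $\sigma_i\to\infty$, every cluster point of points of $Y_i$ therefore lies in $Y_{i+1}$. So $Y_i\subseteq\Omega$ for large $\sigma_i$, and we fix such a value.

After normalizing the weights, the inclusion $Y_1\subseteq\Omega$ says that
$$W(\mathbf b)\ge W^*-2\sigma_m^2\quad\Longrightarrow\quad\mathbf b\in\Omega .$$
Put $\kappa=\sigma_m^2/2$. Then (i) holds.

For (ii), suppose that $b\in\Gamma$ and $\|b-\bar b\|^2>\|b_m-\bar b\|^2-\kappa$. By (3.2), replacing $b_m$ by $b$ leaves $W\ge W^*-2\kappa-\sigma_m^2=W^*-2\sigma_m^2$. Thus both $b$ and $b_m$ are at distance less than $\xi/2$ from $b_{m-1}$, and $\|b-b_m\|<\xi$. ∎

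For a chain put $t_k=h_0+\dots+h_{k-1}$. We call a 1-Lipschitz map $\gamma:[0,\infty)\to\mathbb R^n$ a *limit curve* if, for all $T,\eta>0$, there is a chain with
$$t_N\ge T,\qquad h_k\le\eta,\qquad\|x^k-\gamma(t_k)\|\le\eta\quad\text{for all }k. \tag{3.3}$$
The set $C$ and the bifunction $f$ may depend on $T$ and $\eta$. The class of limit curves is closed under forward time shifts, under the rescalings $\gamma(\theta t)/\theta$ with $\theta>0$, and under locally uniform limits.

**Proposition 3.4.** *No bounded limit curve satisfies $\inf_{t\ge0}\operatorname{diam}\gamma([t,t+1])>0$.*

*Proof.* Suppose that such a curve exists. By Lemma 2.2(ii) we may assume $a\ge1$.

*Step 1: a recurrent curve.* The closure of the integer shifts of the curve is compact for locally uniform convergence, and it consists of nonconstant limit curves. Apply Lemma 2.3(ii) to the shift by $1$. We obtain a nonconstant limit curve $\gamma$ such that every tail $\gamma([t,\infty))$ is dense in the compact set $\Gamma=\overline{\gamma([0,\infty))}$. After rescaling, $\operatorname{diam}\Gamma=1$.

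Call a compact interval $J$ a *tour* if every point of $\Gamma$ is within $1/4$ of $\gamma(J)$. There are infinitely many disjoint tours, and each has length at least $1/2$.

*Step 2: the constants.* Choose $t_*>0$ at which $v=\gamma'(t_*)$ exists and is nonzero, and put $\nu=\|v\|^2\in(0,1]$. Choose $s\in(0,t_*)$ such that
$$\|\gamma(t_*)-\gamma(t)-(t_*-t)v\|\le\tfrac{\nu}{4}(t_*-t)\quad\forall t\in[t_*-s,t_*]. \tag{3.4}$$
Take $m$, $\sigma_i$ and $\kappa$ from Lemma 3.3 with $\xi=\nu s/2$, and put
$$s_1=\tfrac14\min\{s,\kappa\},\qquad s_2=\frac{\nu s_1}{8},\qquad \beta=\frac{\sigma_m\nu s_2^2}{8a}<\kappa,$$
$$I=[t_*-s,\ t_*-s_1],\qquad I'=[t_*-s_2,\ t_*].$$

For $t\in I'$, (3.4) gives $\|\gamma(t)-\gamma(t_*-s)\|\ge3\nu s/4-s_2\ge\xi$. Also $\|\gamma(t)-\gamma(t_*-s_1)\|\le s_1$, and distances in $\operatorname{conv}\Gamma$ are at most $1$. Hence, whenever $\mathbf b\in\Gamma^m$, $W(\mathbf b)\ge W^*-\kappa$ and $b_m\in\gamma(I')$, Lemma 3.3(ii) gives
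$$\|\gamma(t_*-s_1)-\bar b\|^2-\|\gamma(t_*-s)-\bar b\|^2\ge\kappa-2s_1\ge\kappa/2. \tag{3.5}$$

Every tail is dense in $\Gamma$. We can therefore choose, in this order, times $T_m$, $T_1$ and $T_2,\dots,T_{m-1}$ with the following properties:

- $T_m>t_*$;
- $[0,T_1]$ contains more than $4T_m$ disjoint tours;
- $[0,T_i]$ contains more than $4T_1$ disjoint tours for $1<i<m$;
- $W(\gamma(T_1),\dots,\gamma(T_m))\ge W^*-\beta$.

Now take a chain satisfying (3.3) with $T=\max T_i$ and $\eta$ small. The constants implied by $O(\eta)$ below depend only on $\alpha$ and on the quantities already chosen.

*Step 3: moving the markers.* We place $m$ markers at indices $k_1,\dots,k_m$. Initially $k_i$ is the largest index with $t_{k_i}\le T_i$. As long as all $k_i\ge1$, we make the following move. Put
$$w=\sum_i\sigma_iy^{k_i-1}\in C .$$
By convexity there is an $i$ with $f(w,y^{k_i-1})\ge0$. We choose such an $i$ and decrease $k_i$ by one. The procedure ends when some marker reaches $0$.

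Consider a move of marker $i$ from $k+1$ to $k$. Pseudomonotonicity and (3.1) give $\delta_k(w)\le0$. We call $-\sigma_i\delta_k(w)\ge0$ the *gain* of the move.

Let $\bar x=\sum_j\sigma_jx^{k_j}$ before the move. By Lemma 3.2(i), $\|\bar x-w\|=O(\eta)$. By (3.2), the move changes $W(x^{k_1},\dots,x^{k_m})$ by
$$-\sigma_i\delta_k(\bar x)-\sigma_i^2h_k^2\ \ge\ -\sigma_i\delta_k(w)-O(\eta)h_k .$$

The lengths $h_k$ of all moves add up to at most $\sum T_i$. Write $b_j=\gamma(t_{k_j})$, and let $P$ be the sum of the gains so far. Then at every stage
$$W^*\ge W(\mathbf b)\ge W^*-\beta+P-O(\eta).$$
For small $\eta$ it follows that, at every stage,
$$W(\mathbf b)\ge W^*-\kappa\qquad\text{and}\qquad P\le\beta+O(\eta). \tag{3.6}$$

*Step 4: marker $m$ is the one that reaches $0$.* Suppose that marker $1$ reaches $0$. Then $t_{k_1}$ passes through more than $4T_m$ disjoint tours, while $t_{k_m}$ decreases by at most $T_m$ in total. During one of these passages $b_m$ therefore moves by less than $1/4$. At some stage of that passage $\|b_1-b_m\|\le1/2+\eta$. This contradicts (3.6) and Lemma 3.3(i).

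The same argument, with markers $i$ and $1$ in place of $1$ and $m$, shows that no marker $i$ with $1<i<m$ reaches $0$. So marker $m$ does. In particular it traverses every step with $[t_k,t_{k+1}]\subseteq I'$.

*Step 5: the gain is too large.* Call step $k$ *good* if $[t_k,t_{k+1}]\subseteq I'$ and $\langle u^k,v\rangle\ge\nu h_k/2$. By (3.4), the sum of $\langle u^k,v\rangle$ over all steps in $I'$ is at least $3\nu s_2/4-O(\eta)$. The steps that are not good contribute at most $\nu s_2/2$, and a good step contributes at most $h_k$. Hence
$$\sum_{k\ \mathrm{good}}h_k\ge\nu s_2/4-O(\eta). \tag{3.7}$$

Consider the move of marker $m$ along a good step $k$, with its point $w$. Then $f(w,y^k)\ge0$, $b_m\in\gamma(I')$ and $\|w-\bar b\|=O(\eta)$. The sum of $\delta_j(w)$ over the steps with $[t_j,t_{j+1}]\subseteq I$ telescopes. By (3.5) it is at least $\kappa/2-O(\eta)>0$. So one of these steps has $\delta_j(w)>0$, and (3.1) gives $f(y^j,w)>0$.

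Condition (2.3), applied to the triple $(w,y^k,y^j)$, now yields
$$f(y^k,y^j)+af(y^k,w)<0 .$$
Using (3.1) for both terms, we obtain
$$\delta_k(y^j)+a\,\delta_k(w)<0. \tag{3.8}$$

On the other hand, since $k$ is good and $t_j\in I$, (3.4) gives
$$\langle u^k,\gamma(t_k)-\gamma(t_j)\rangle\ge h_k\Big[(t_*-t_j)\Big(\frac\nu2-\frac\nu4\Big)-s_2\Big]\ge h_ks_2 .$$
Therefore $\delta_k(y^j)\ge2h_k(s_2-O(\eta))\ge h_ks_2$ for small $\eta$.

By (3.8), the gain of this move exceeds $\sigma_mh_ks_2/a$. All gains are nonnegative, so (3.7) gives $P\ge2\beta-O(\eta)$ at the end of the procedure. This contradicts (3.6) for small $\eta$. ∎

We can now prove the main result. Induction on the dimension is also used, for self-contracted curves, in [21].

**Theorem 3.5.** *There is a constant $K=K(n,a,\alpha)$ such that every chain in $\mathbb R^n$ satisfies*
$$\sum_{k=0}^{N-1}\|x^{k+1}-x^k\|\le K\operatorname{diam}\{x^0,\dots,x^N\}.$$
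*If the corresponding problem* (EP) *has a solution, the sum is at most $2K\operatorname{dist}(x^0,S)$.*

*Proof.* For $x^*\in S$, pseudomonotonicity and (3.1) give $\delta_k(x^*)\le0$. The diameter is then at most $2\|x^0-x^*\|$, so the second assertion follows from the first.

For a subspace $V$ with orthogonal projection $\Pi_V$, and for $i\le j$, put
$$L(i,j)=\sum_{i\le k<j}h_k,\qquad L_V(i,j)=\sum_{i\le k<j}\|\Pi_Vu^k\|,\qquad\Delta(i,j)=\operatorname{diam}\{x^i,\dots,x^j\}.$$
We show by induction on $l=0,\dots,n$ that there is $K_l$ such that
$$L(0,N)\le K_l\,\big(\Delta(0,N)+L_V(0,N)\big) \tag{3.9}$$
for every chain and every $V$ of codimension $l$. The case $l=0$ holds with $K_0=1$, and the case $l=n$ is the theorem.

Suppose that (3.9) holds for $l-1$ and fails for $l$. For every large integer $M$ there are then a chain and a subspace $V$ of codimension $l$ with
$$L(0,N)>M^2\big(\Delta(0,N)+L_V(0,N)\big).$$

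*Step 1: choice of a subchain.* As in the rising sun lemma, let $q$ maximize $L(0,k)-M^2L_V(0,k)$ over $k$. Then $L_V(k,q)\le L(k,q)/M^2$ for all $k\le q$, and $L(0,q)>M\Delta(0,q)$.

Let $p<q$ be the largest index with $L(p,q)>M\Delta(p,q)$, and rescale so that $\Delta(p,q)=1$. For $p<k\le q$ we have $L(k,q)\le M\Delta(k,q)$. Since also $h_p\le1$, we obtain
$$M<L(p,q)\le M+1,\qquad L_V(p,q)\le2/M. \tag{3.10}$$
Call an index $k\in[p,q]$ *early* if $L(p,k)\le M/2$. Every early index satisfies $\Delta(k,q)\ge1/2$.

Apply Lemma 3.2(ii) to $x^p,\dots,x^q$. We obtain a point $z$ such that $\|x^k-z\|$ is nonincreasing and at most $R$ on this subchain, and
$$\langle u^k,z-x^k\rangle\ge0\quad(p\le k<q),\qquad\sum_{p\le k<q}h_k^2\le2R^2/\alpha. \tag{3.11}$$

Let $E=V^\perp$. By (3.10), for $p\le k\le j\le q$,
$$\|\Pi_E(x^j-z)\|^2\le\|\Pi_E(x^k-z)\|^2+4R/M .$$
For early $k$ this gives
$$\tfrac12\le\Delta(k,q)\le2\big(\|\Pi_E(x^k-z)\|^2+4R/M\big)^{1/2}+2/M .$$
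Thus, for large $M$,
$$\|\Pi_E(x^k-z)\|\ge1/5\quad\text{for every early }k. \tag{3.12}$$

*Step 2: early pieces cannot have small diameter.* Let $i$ be early and $i<j\le q$. Write $L=L(i,j)$ and $\Delta=\Delta(i,j)$. Put $b=z-x^i$ and $V'=V+\mathbb Rb$. By (3.12), $V'$ has codimension $l-1$, and every vector $u$ satisfies
$$\|\Pi_{V'}u\|\le\|\Pi_Vu\|+5|\langle u,\Pi_Eb\rangle|\le(1+5R)\|\Pi_Vu\|+5|\langle u,b\rangle| .$$

By (3.11), $\langle u^k,b\rangle\ge-h_k\Delta$ for $i\le k<j$. Hence
$$\sum_{i\le k<j}|\langle u^k,b\rangle|\le\langle x^j-x^i,b\rangle+2\Delta L\le R\Delta+2\Delta L .$$
The induction hypothesis for $V'$ now gives
$$L\le K_{l-1}\big[(1+5R)(\Delta+2/M)+10\Delta L\big].$$
Consequently there is $\epsilon_0>0$, independent of $M$, such that for large $M$
$$L(i,j)\ge1/2\quad\Longrightarrow\quad\Delta(i,j)\ge\epsilon_0. \tag{3.13}$$

*Step 3: passage to the limit.* The steps between early indices have total length at least $M/2-1$, and each has length at most $1$. By (3.11), at most $2R^2M^{1/2}/\alpha$ of them are longer than $M^{-1/4}$. Remove these long steps and keep the longest remaining subchain. As $M\to\infty$, its length tends to infinity and its largest step tends to zero.

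Translate this subchain to start at the origin, and parametrize its polygon by arc length. By the Arzelà–Ascoli theorem, a subsequence of these polygons converges locally uniformly to a limit curve $\gamma$ in the unit ball. By (3.13), $\operatorname{diam}\gamma([t,t+1])\ge\epsilon_0$ for all $t\ge0$. This contradicts Proposition 3.4. ∎

The theorem also has a continuous form. Here $N_C$ denotes the normal cone.

**Corollary 3.6.** *Let $C$ be closed and let $\varphi:C\to\mathbb R^n$ be Lipschitz. Suppose that $f(x,y)=\langle\varphi(x),y-x\rangle$ satisfies $(P_a)$ and that $S\ne\emptyset$. Then every solution of $\dot x\in-\varphi(x)-N_C(x)$ on $[0,\infty)$ has length at most $2K(n,a,1)\operatorname{dist}(x(0),S)$.*

*Proof.* The implicit steps $x^k-x^{k+1}\in c(\varphi+N_C)(x^{k+1})$ satisfy (3.1) with $y^k=x^{k+1}$, $\alpha=1$ and $\lambda_k=2c$. The operator $\varphi+N_C$ becomes maximal monotone after adding a multiple of the identity. By the Crandall–Liggett theorem [8], the steps are defined for small $c$, and $x^{\lfloor t/c\rfloor}\to x(t)$ as $c\to0$. Apply Theorem 3.5 and the lower semicontinuity of length. ∎

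**Remark 3.7.** The constant $K$ must depend on $n$. Already for convex quadratic functions, the ratio of the length of a gradient curve to the initial distance is unbounded as $n\to\infty$ [14].

## 4. The logarithmic quadratic algorithm

From now on $C=\mathbb R^n_+$ and $f(x,\cdot)$ is lower semicontinuous. The following is Algorithm 3.1 of [1], started at a positive point. Its stopping test uses the quantity $\|x^k-y^k\|$.

**Algorithm 4.1.**

*Step 0.* Take $x^0>0$, $\mu>0$ and positive numbers $c_k$. Set $k=0$.

*Step 1.* Let $y^k$ minimize $c_kf(x^k,\cdot)+d(\cdot,x^k)$ on $C$.

*Step 2.* Let $x^{k+1}$ minimize $c_kf(y^k,\cdot)+d(\cdot,x^k)$ on $C$.

*Step 3.* Replace $k$ by $k+1$ and repeat from Step 1.

We need a version of Lemma 3.3 of [1] that holds at every $w\in C$. Our estimate of the entropy terms also avoids a sign error in the passage to (3.17) in [1].

**Lemma 4.2.** *Put $Q_k=\|x^k-y^k\|^2+\|x^{k+1}-y^k\|^2$. For every $w\in C$,*
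$$
\begin{aligned}
(1+\mu)\delta_k(w)+(1-3\mu)Q_k\le{}&2c_kf(y^k,w)\\
&+2c_k\big[f(x^k,x^{k+1})-f(x^k,y^k)-f(y^k,x^{k+1})\big].
\end{aligned}\tag{4.1}
$$

*Proof.* Write $x,y,p,c$ for $x^k,y^k,x^{k+1},c_k$. By (2.6),
$$c[f(x,y)-f(x,p)]\le\langle\nabla_1d(y,x),p-y\rangle,$$
$$c[f(y,p)-f(y,w)]\le\langle\nabla_1d(p,x),w-p\rangle .$$
By (2.4) and $\langle r(p,x),w\rangle\ge0$, the sum of the right sides is at most
$$-\frac{1+\mu}{2}\big(\delta_k(w)+Q_k\big)+\mu\big[\langle r(y,x),y-p\rangle+\langle r(p,x),p\rangle\big].$$
It remains to bound the last bracket by $2Q_k$.

By homogeneity it suffices to treat one coordinate with $x=1$. Put $r(t)=t-1-\log t$. We must show that
$$r(y)(y-p)+r(p)p\le2(y-1)^2+2(p-y)^2 .$$
We have $tr(t)\le(t-1)^2$ for $t>0$. For $t\le1$ we even have $tr(t)\le(t-1)^2/2$, because $-\log t\le(1/t-t)/2$. There are three cases.

- If $p\ge y$, the left side is at most $(p-1)^2$.
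- If $1\le p<y$, then $r(p)\le r(y)$, and the left side is at most $yr(y)\le(y-1)^2$.
- If $p<\min\{1,y\}$, the left side is at most $(y-1)^2+(p-1)^2/2$.

Each case gives the required bound. ∎

**Theorem 4.3.** *Suppose that $f$ satisfies $(P_a)$ and (2.1), that $S\neq\emptyset$, and that for some $\varepsilon>0$*
$$3\mu+2c_k\max\{\bar c_1,\bar c_2\}\le1-\varepsilon\quad\forall k .$$
*There is a constant $K'$, depending only on $n$, $a$ and $\varepsilon$, such that Algorithm 4.1 has the following properties.*

(i) *For every $k$,*
$$\sum_{j\ge k}\big(\|x^{j+1}-x^j\|+\|x^j-y^j\|\big)\le K'\operatorname{dist}(x^k,S). \tag{4.2}$$

(ii) *For each $\tau>0$, at most $K'\operatorname{dist}(x^0,S)/\tau$ iterations have $\|x^k-y^k\|>\tau$. Moreover, $\min_{j\le k}\|x^j-y^j\|=o(1/k)$.*

(iii) *If $f(\cdot,w)$ is upper semicontinuous for every $w$ and $\sum c_k=\infty$, then the limit of $\{x^k\}$ solves* (EP).

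*Proof.* By (4.1) and (2.1), inequality (3.1) holds with $\alpha=\varepsilon/2$ and $\lambda_k=2c_k/(1+\mu)$. Theorem 3.5 and Lemma 3.2(i) give (4.2) with $K'=2(1+4/\varepsilon)K(n,a,\varepsilon/2)$.

The first part of (ii) follows at once. The second follows because $\sum_{k/2\le j\le k}\|x^j-y^j\|\to0$.

By (4.2), $x^k$ and $y^k$ converge to a common point $\bar x$. Summing (3.1) gives
$$\sum_{k<N}\lambda_kf(y^k,w)\ge-\|x^0-w\|^2\quad\text{for all }N\text{ and all }w\in C.$$
If $\sum c_k=\infty$, this forces $\limsup f(y^k,w)\ge0$. Upper semicontinuity then gives $f(\bar x,w)\ge0$. ∎

**Remark 4.4.** The stopping test controls the equilibrium inequality itself. By (3.1) and Lemma 3.2(i),
$$f(y^k,w)\ge-\frac{2(1+\mu)}{c_k}\,\|x^k-y^k\|\,\|w-x^k\|\quad\forall w\in C.$$

## 5. An algorithm without Lipschitz condition

Let $\varphi:\mathbb R^n_+\to\mathbb R^n$ be continuous and let $f(x,y)=\langle\varphi(x),y-x\rangle$. Then (EP) is the nonlinear complementarity problem
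$$x\ge0,\qquad\varphi(x)\ge0,\qquad\langle x,\varphi(x)\rangle=0. \tag{NCP}$$
The minimizer $y(c)$ of $cf(x,\cdot)+d(\cdot,x)$ is determined by
$$y_i-x_i+\mu x_i\log(y_i/x_i)=-c\varphi_i(x),\qquad i=1,\dots,n. \tag{5.1}$$
In particular $\|y(c)-x\|\le c\|\varphi(x)\|$.

We choose $c_k$ by a rule of Khobotov's type [15]. This differs from the second algorithm of [1], about which we make no claim.

**Algorithm 5.1.**

*Step 0.* Take $x^0>0$, $\bar c>0$ and $\mu,\theta>0$ with $3\mu+\theta<1$. Set $k=0$.

*Step 1.* Let $c_k$ be the largest $c\in\{\bar c,\bar c/2,\bar c/4,\dots\}$ for which the solution $y$ of (5.1) with $x=x^k$ satisfies
$$c\|\varphi(x^k)-\varphi(y)\|\le\theta\|x^k-y\|. \tag{5.2}$$
Let $y^k$ be this solution.

*Step 2.* Compute $x^{k+1}$ as in Algorithm 4.1. Replace $k$ by $k+1$ and repeat from Step 1.

**Theorem 5.2.** *Suppose that $\varphi$ is continuous, that $f$ satisfies $(P_a)$, and that* (NCP) *has a solution. Then Algorithm 5.1 is well defined, satisfies (4.2) with $\varepsilon=1-3\mu-\theta$, and converges to a solution.*

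*Proof.* If $\varphi(x^k)=0$, then (5.2) holds trivially. Otherwise (5.1) gives $(y(c)-x^k)/c\to-\varphi(x^k)/(1+\mu)\ne0$ as $c\to0$. By continuity, (5.2) then holds for small $c$.

The last term of (4.1) equals $2c_k\langle\varphi(x^k)-\varphi(y^k),x^{k+1}-y^k\rangle$, which is at most $\theta Q_k$ by (5.2). Thus (3.1) holds with $\alpha=\varepsilon/2$, and (4.2) follows as before. Let $\bar x=\lim x^k$.

If $\sum c_k=\infty$, the proof of Theorem 4.3(iii) shows that $\bar x\in S$. Otherwise $c_k\to0$, and for large $k$ the value $2c_k$ was rejected. Its trial point $\tilde y^k$ tends to $\bar x$, and the failure of (5.2) gives $\|\tilde y^k-x^k\|/c_k\to0$. By (2.4) and (2.5), for every $w\ge0$,
$$2c_k\langle\varphi(x^k),w-\tilde y^k\rangle\ge-(1+\mu)\|\tilde y^k-x^k\|\,\|w-\tilde y^k\|-\mu\|\tilde y^k-x^k\|^2 .$$
Dividing by $c_k$ and passing to the limit, we obtain $\langle\varphi(\bar x),w-\bar x\rangle\ge0$. ∎

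## 6. Applications to nonlinear complementarity problems

Consider a solvable problem (NCP) with
$$\varphi(x)=\rho(x)\big(\nabla g(x)+Mx+q\big).$$
Here $g$ is convex and continuously differentiable, $\rho$ is positive and continuous, and $M$ is positive semidefinite with $\ker(M+M^T)\subseteq\ker M$. By Section 2, Theorem 5.2 applies, and its constant does not depend on $g$, $\rho$ or $q$. This class contains the test problem of [1], where $M=A^TA$. It also contains the problems obtained by adding to that matrix any skew-symmetric matrix that vanishes on $\ker A$.

We finish by showing that the three-point condition cannot be omitted and that the order $\tau^{-1}$ cannot be improved. We run Algorithm 4.1 with $\mu=c_k=1/10$.

**Example 6.1.** Let $n=2$ and $x^*=(1,1)$, and let $J$ be the rotation through a right angle. Put
$$\varphi(x)=\psi(\|x-x^*\|)\,J(x-x^*),$$
where either $\psi(t)=\min\{t,1\}$ or $\psi\equiv\omega\in(0,1]$.

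The value $f(x,y)$ has the sign of the skew form $\langle J(x-x^*),y-x^*\rangle$, so $f$ is pseudomonotone. The mapping $\varphi$ is 2-Lipschitz, so (2.1) holds with $\bar c_1=\bar c_2=1$. By Lemma 4.2, inequality (3.1) holds with $\alpha=1/4$. So do the estimates of Lemma 3.2(i), which use only (3.1).

Put $R_k=\|x^k-x^*\|$ and start with $R_0=1/2$. Then $R_k$ is nonincreasing and $\sum\|x^k-y^k\|^2<\infty$. By (5.1), $\|x^k-y^k\|$ lies between two positive absolute constants times $\psi(R_k)R_k$. Hence $R_k\to0$. Moreover,
$$h_k\le2\|x^k-y^k\|\le\psi(R_k)R_k/5 .$$

Step 2 of the algorithm reads $(1+\mu)u^k=-c_k\varphi(y^k)+\mu r(x^{k+1},x^k)$. Since $\varphi(y^k)$ is orthogonal to $y^k-x^*$, (2.5) gives $|\langle u^k,y^k-x^*\rangle|\le h_k^2$. Together with $\|x^k-y^k\|\le8h_k$, this yields
$$R_{k+1}^2\ge R_k^2-18h_k^2. \tag{6.1}$$

Suppose first that $\psi(t)=\min\{t,1\}$. Then $h_k\le R_k^2/5\le1/20$, and (6.1) gives $R_{k+1}^2\ge R_k^2(1-4h_k)$. As $R_k\to0$, we conclude that $\sum h_k=\infty$. The path has infinite length, and in particular the convergence is not linear.

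Suppose next that $\psi\equiv\omega$, so that the problem is affine and monotone. Then (6.1) gives $R_{k+1}^2\ge R_k^2(1-18\omega^2/25)$. Hence $\|x^k-y^k\|$ is at least an absolute constant times $\omega$ for all $k\le\omega^{-2}$. Taking $\omega$ proportional to $\tau$ shows that the order $\tau^{-2}$ is attained when the three-point condition is dropped.

**Example 6.2.** Let $n=1$, $\varphi\equiv\omega\in(0,1]$ and $x^0=1$. Then $(P_0)$ holds, $S=\{0\}$ and $x^{k+1}=y^k$. By (5.1), $x^k-y^k$ lies between two positive absolute constants times $\omega$ as long as $x^k\ge1/2$. This lasts for at least $5/\omega$ iterations. Thus the order $\tau^{-1}$ in Theorem 4.3(ii) is sharp.

## References

[1] P. N. Anh, A logarithmic quadratic regularization method for pseudomonotone equilibrium problems, *Acta Math. Vietnam.* 34 (2009), 183–200.

[2] H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, *Math. Program.* 137 (2013), 91–129.

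[3] A. Auslender, M. Teboulle and S. Ben-Tiba, A logarithmic-quadratic proximal method for variational inequalities, *Comput. Optim. Appl.* 12 (1999), 31–40.

[4] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[5] A. Böhm and A. Daniilidis, Ubiquitous algorithms in convex optimization generate self-contracted sequences, *J. Convex Anal.* 29 (2022), 119–128.

[6] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.* 195 (2022), 553–603.

[7] H. Brézis and F. E. Browder, Nonlinear integral equations and systems of Hammerstein type, *Adv. Math.* 18 (1975), 115–147.

[8] M. G. Crandall and T. M. Liggett, Generation of semi-groups of nonlinear transformations on general Banach spaces, *Amer. J. Math.* 93 (1971), 265–298.

[9] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, *J. Geom. Anal.* 25 (2015), 1211–1239.

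[10] A. Daniilidis, R. Deville and E. Durand-Cartagena, Metric and geometric relaxations of self-contracted curves, *J. Optim. Theory Appl.* 182 (2019), 81–109.

[11] A. Daniilidis and N. Hadjisavvas, On the subdifferentials of quasiconvex and pseudoconvex functions and cyclic monotonicity, *J. Math. Anal. Appl.* 237 (1999), 30–42.

[12] H. Furstenberg, *Recurrence in Ergodic Theory and Combinatorial Number Theory*, Princeton University Press, 1981.

[13] N. Golowich, S. Pattathil, C. Daskalakis and A. Ozdaglar, Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems, *Proc. Conference on Learning Theory*, 2020.

[14] C. Gupta, S. Balakrishnan and A. Ramdas, Path length bounds for gradient descent and flow, *J. Mach. Learn. Res.* 22 (2021).

[15] E. N. Khobotov, Modification of the extra-gradient method for solving variational inequalities and certain optimization problems, *USSR Comput. Math. Math. Phys.* 27 (1987), 120–127.

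[16] B. Knaster, C. Kuratowski and S. Mazurkiewicz, Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe, *Fund. Math.* 14 (1929), 132–137.

[17] P. Manselli and C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata* 38 (1991), 211–227.

[18] G. Mastroeni, On auxiliary principle for equilibrium problems, in *Equilibrium Problems and Variational Models*, Kluwer, 2003, 289–298.

[19] T. T. V. Nguyen, J.-J. Strodiot and V. H. Nguyen, The interior proximal extragradient method for solving equilibrium problems, *J. Global Optim.* 44 (2009), 175–192.

[20] M. V. Solodov and B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, *Set-Valued Anal.* 7 (1999), 323–345.

[21] E. Stepanov and Y. Teplitskaya, Self-contracted curves have finite length, *J. London Math. Soc.* 96 (2017), 455–481.

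[22] D. Q. Tran, L. D. Muu and V. H. Nguyen, Extragradient algorithms extended to equilibrium problems, *Optimization* 57 (2008), 749–776.

[23] P. Tseng, On linear convergence of iterative methods for the variational inequality problem, *J. Comput. Appl. Math.* 60 (1995), 237–252.
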